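# Tight Hardness of Learning a Majority of Parities from Uniform Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholds of parities (TOP) of weight $W$ on $N$ variables can be learned under the uniform distribution in polynomial time from membership queries. Jackson and Wimmer learn them to constant error in time $N^{O(\log W)}$ from a random walk. From independent examples, Gaussian elimination takes time $N^{O(W)}$. We prove that this last bound is optimal for all $W$ up to a fixed power of $N$, assuming that learning parity with noise (LPN) is subexponentially hard at some inverse-polynomial noise rate. The hard target is an unweighted majority of random parities. Its labels are free of noise, yet they cannot be distinguished from coin flips. Under the same assumption, our method gives weak pseudorandom functions with subexponential security in $AC^0\circ MOD_2$, at the least possible depth.

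**Keywords:** computational learning theory, TOP learning, random walks, learning parity with noise, weak pseudorandom functions

## 1. Introduction

A learner working under the uniform distribution may receive independent examples, watch a labeled random walk on the cube, or choose its own queries. The random walk model is attractive because it is passive and yet supports algorithms that once seemed to require queries. Bshouty et al. (2005) used it to learn DNF in polynomial time, and Jackson and Wimmer (2014) went on to the following larger class.

**Definition 1** *A Boolean function on $\{0,1\}^N$ is a* TOP of weight $W$ *if its value is determined by the sign of $\sum_a w_a(-1)^{a\cdot x}$, for integers $w_a$ with $\sum_a|w_a|\le W$.*

With queries, the Harmonic Sieve learns TOP to error $\epsilon$ in time $\mathrm{poly}(N,W,1/\epsilon)$ (Jackson, 1997). With a random walk, the algorithm of Jackson and Wimmer takes time $N^{O(\log(W/\epsilon))}$. With independent examples there is an elementary method. A function of $W$ parities is a polynomial of degree at most $W$ over $\mathbb F_2$, so Gaussian elimination learns it in time $N^{O(W)}/\epsilon$. The last two exponents differ exponentially. We ask whether the correlations in the walk are really responsible for this difference.

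Earlier lower bounds do not answer the question. The cryptographic method of Kharitonov (1993) applies even to query algorithms, so it cannot apply to TOP. The hardness results for threshold functions of Klivans and Sherstov (2009) and of Daniely and Vardi (2021) let the reduction choose the input distribution. Statistical query bounds, including the one Roch (2007) proves for the noise sensitivity model, already hold for a single parity, which linear algebra learns easily. Finally, one can appeal to the hardness of subclasses such as logarithmic juntas and decision trees (Blum et al., 1993; Vardi, 2026). These subclasses are learnable to constant error from uniform examples in time $N^{O(\log N)}$ (Verbeurgt, 1990), so the resulting bounds never exceed the running time of Jackson and Wimmer.

We answer the question by a reduction from learning parity with noise.

**Definition 2** *An $\mathrm{LPN}(n,\eta)$* sample *with secret $s\in\mathbb F_2^n$ is a pair $(a,a\cdot s+e)$, where $a$ is uniform in $\mathbb F_2^n$ and $e$ is an independent bit that equals $1$ with probability $\eta$. The* LPN problem *is to distinguish independent samples with a common uniform secret from uniform elements of $\mathbb F_2^{n+1}$.*

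This problem is polynomially equivalent to finding the secret (Blum et al., 1993). We use its low-noise form.

**Assumption 3** *There are constants $\gamma,\sigma\in(0,1)$ such that, for all large $n$, no circuit of size $2^{n^\sigma}$ solves the $\mathrm{LPN}(n,n^{-\gamma})$ problem with advantage $2^{-n^\sigma}$.*

Noise of order $n^{-1/2}$ is the regime of the cryptosystem of Alekhnovich (2003). Decreasing $\gamma$ only weakens the assumption, and any positive value suffices for us.

### 1.1 Our Results

For $g:\mathbb F_2^d\to\{0,1\}$ and $N\ge d$, let $F_{g,N}$ be the random function $x\mapsto g(Sx)$, where $S$ is a uniformly random $d\times N$ matrix of rank $d$ over $\mathbb F_2$. When $g$ is the majority function $\mathrm{Maj}_k$ on an odd number $k$ of bits, this is a TOP of weight $k$. Our main theorem is an unconditional reduction.

**Theorem 4** *There is an absolute constant $c>0$ with the following property. Let $k$ be odd, $0<\eta\le c/k$ and $N\ge k(n+1)$. Suppose that a circuit of size $T$ distinguishes $m$ uniform examples of $F_{\mathrm{Maj}_k,N}$ from $m$ randomly labeled examples with advantage $\alpha$. Then a circuit of size $T+m\cdot\mathrm{poly}(N)$ solves the $\mathrm{LPN}(n,\eta)$ problem from $km$ samples with advantage at least*
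$$\alpha-m\eta^{ck}.$$

The reduction receives noisy data, but it produces $\eta^{-\Omega(k)}$ uniformly distributed examples before it is likely to mislabel one. For instance, if $\mathrm{LPN}(n,n^{-\gamma})$ is hard merely for polynomial-size circuits, then the majority of any slowly growing number of random parities is a weak pseudorandom function. Assumption 3 gives a tight bound.

**Theorem 5** *Under Assumption 3 there is a constant $\kappa>0$ such that the following holds for all large $N$ and all odd $k\le N^\kappa$. No circuit of size $N^{\kappa k}$ distinguishes uniform examples of $F_{\mathrm{Maj}_k,N}$ from randomly labeled examples with advantage $N^{-\kappa k}$.*

*Consequently, for $W$ between a sufficiently large constant and $N^\kappa$, the time needed to learn TOP of weight $W$ to error $0.49$ from independent uniform examples is $N^{\Theta(W)}$.*

There is no restriction on the form of the algorithm or of its hypothesis. Polynomial-weight TOP thus requires time $2^{N^{\Omega(1)}}$ from independent examples, while a random walk brings this down to quasi-polynomial time. In Section 6 we extend the lower bound to the noise sensitivity model and to walks that are only occasionally labeled.

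The method also settles, under LPN, a question in low-complexity cryptography. The class $AC^0\circ MOD_2$ consists of polynomial-size constant-depth circuits of AND and OR gates over one layer of parities. Akavia et al. (2014) proposed a weak pseudorandom function of the form $g(Sx)$ in this class. Bogdanov and Rosen (2017) broke it in quasi-polynomial time. Boyle et al. (2021) proposed a modification and proved that it resists algebraic attacks of that kind.

**Theorem 6** *Under Assumption 3 there are a constant $\kappa>0$ and explicit OR-AND-OR formulas $g_N$ of polynomial size such that, for all large $N$, no circuit of size $2^{N^\kappa}$ distinguishes uniform examples of $F_{g_N,N}$ from randomly labeled examples with advantage $2^{-N^\kappa}$.*

Three levels above the parities are necessary for such security. To our knowledge, subexponential security had not previously been derived from a standard assumption either in $AC^0\circ MOD_2$ or in polynomial-weight TOP. The closest constructions from LPN are the randomized pseudorandom functions of almost constant depth of Yu and Steinberger (2016) and the weak pseudorandom function in $NC^1$ of Ding et al. (2025).

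Our starting point is that random affine operations on a batch of LPN samples can reshape its noise. Golowich et al. (2024) used this idea to obtain weakly dependent noise, whose distribution has full support. We need noise that is uniform on one half of the cube and absent from the other half. Such hard constraints are what the linearization attack of Arora and Ge (2011) exploits, and Theorem 5 shows that for majority this attack has the right exponent up to a constant factor. In the opposite direction, Feldman et al. (2009) reduce agnostic parity learning, and with it weak learning of TOP, to LPN with noise rate near $1/2$.

## 2. Preliminaries

We identify $\{0,1\}$ with $\mathbb F_2$ and write $|y|$ for the Hamming weight of $y$. The group of invertible $d\times d$ matrices over $\mathbb F_2$ is $GL_d$. The distribution $\mathrm{Ber}(\eta)^d$ has independent coordinates, each equal to $1$ with probability $\eta$. Distance between distributions is total variation distance. We often use the bound $\binom ab\le(3a/b)^b$, and we make no attempt to optimize constants.

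A *uniform example* of $f$ is a pair $\langle x,f(x)\rangle$ with $x$ uniform. If $f$ is random, it is drawn once and used for all examples. A *randomly labeled example* is a uniform $x$ with an independent uniform label. The *advantage* of a circuit is the absolute difference between its acceptance probabilities in the two cases to be distinguished. Circuit size counts the inputs, so a circuit of size $T$ reads at most $T$ examples.

A learner must reach its stated error with probability at least $2/3$. Its running time includes the time to evaluate its hypothesis. A learner that runs in time $T$ and reaches error $0.49$ yields a distinguisher of size $\mathrm{poly}(T,N)$ and advantage at least $1/2$. The distinguisher runs the learner, tests the hypothesis on a large constant number of fresh examples, and accepts if the observed error is at most $0.495$. It accepts true examples with probability at least $0.6$ and randomly labeled ones with probability at most $0.1$.

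## 3. Generating Noise-Free Examples

In this section we reduce LPN to distinguishing $F_{g,N}$ from random, for every $g$ whose two preimages have a certain covering property. Sections 4 and 5 verify the property for the functions we need.

### 3.1 A Utility Matrix

We will use an invertible matrix that sends every sparse vector to a sparse vector with most of its ones in the first $r$ coordinates. The first step of the proof is the standard counting argument for expander codes (see Sipser and Spielman, 1996).

**Lemma 7** *Let $1\le r\le d$ and $t\le2^{-17}r^2/d$. There is $U\in GL_d$ such that for every $e$ with $|e|\le t$, if we write $Ue=(u,u')$ with $u\in\mathbb F_2^r$, then*
$$3|e|\le|u|\le9|e|\qquad\text{and}\qquad|u'|\le|e|.$$

**Proof** Let each column of $H\in\mathbb F_2^{r\times d}$ be the sum of eight independent uniformly random unit vectors. Fix $j$ columns, where $1\le j\le t$, and expose their $8j$ draws in order. Each draw repeats an earlier one with conditional probability at most $8j/r$. Hence the probability that some set of $j$ columns has at least $2j$ repeats is at most
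$$\binom dj\binom{8j}{2j}\Big(\frac{8j}r\Big)^{2j}\le\Big(\frac{3d}j\Big)^j\Big(\frac{96j}r\Big)^{2j}\le\Big(\frac{2^{15}dj}{r^2}\Big)^j\le4^{-j}.$$
These bounds sum to at most $1/3$, so we can fix an $H$ for which none of the events occurs. If there are fewer than $2j$ repeats among $8j$ draws, then at least $4j$ unit vectors are drawn exactly once. Thus $4|e|\le|He|\le8|e|$ whenever $|e|\le t$.

Next, for $i=1,\dots,r$ in turn, reset the entry $H_{ii}$ so that the leading $i\times i$ minor equals $1$. This is possible because that minor is an affine function of $H_{ii}$ whose coefficient is the preceding minor. At most one entry changes in each column, so now $3|e|\le|He|\le9|e|$ for $|e|\le t$.

Define $Ue=(He,e_{r+1},\dots,e_d)$. This matrix is block triangular with invertible diagonal blocks. ■

### 3.2 Intuitive Description

Put $\bar s=(s,1)$. An LPN sample is a vector whose inner product with $\bar s$ is its noise bit, so $k$ samples form a matrix $X$ with $X\bar s=e$. By row operations and changes to the last column, we can arrange instead that
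$$X\bar s=y+Ve$$
for any $y$ and any invertible $V$ that we choose. The coordinates of $X\bar s$ are $k$ hidden parities of the entries of $X$. We would like to hand $X$ to the learner with the label $\mathrm{Maj}_k(y)$.

If $V=I$ and $y$ is far from the middle of the cube, this label is almost surely correct. But then $X$ is far from uniform. If $y$ is uniform, then so is $X$, but many choices of $y$ are one error away from the opposite label. No other fixed $V$ removes this difficulty. Its columns generate a copy of the hypercube, and every balanced set has a substantial boundary in that graph.

We therefore let $V$ depend on $y$. Suppose the label is $1$. We place the first $r$ output coordinates of the matrix from Lemma 7 on zeros of $y$. Every sparse error pattern then turns more zeros into ones than ones into zeros. Even if $y$ is on the boundary, it takes $\Omega(k)$ errors to change the label.

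This choice makes the noise push points toward the interior of their class, which again spoils uniformity. Approximate uniformity is not enough, since the learner may see exponentially many examples. We remove the distortion exactly by changing the distribution of $y$. The right distribution is the solution of a linear system, and the solution is nonnegative provided the noise does not send too much mass to any one point.

### 3.3 The SIM Algorithm

The next definition records the two requirements just described.

**Definition 8** *Let $A\subseteq\mathbb F_2^d$ be nonempty, let $t\ge0$ be an integer, and let $\Lambda\ge1$. A $(t,\Lambda)$*-cover *of $A$ assigns to each $y\in A$ a random matrix $V_y\in GL_d$ so that the following hold for every fixed $e$ with $|e|\le t$.*

1. *(Containment) For every $y\in A$, we always have $y+V_ye\in A$.*
2. *(Congestion) For every $z\in A$, we have $\sum_{y\in A}\Pr[y+V_ye=z]\le\Lambda^{|e|}$.*

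Both conditions are automatic for $e=0$. In particular, every nonempty set has a cover with $t=0$. A cover remains valid if $t$ is decreased or $\Lambda$ is increased.

**Lemma 9** *Suppose $A$ has a $(t,\Lambda)$-cover and $\eta\le1/(8\Lambda d)$. Then there is a distribution $\mu$ on $A$ with the following property. Draw $y\sim\mu$, then draw $V_y$, and independently draw $e\sim\mathrm{Ber}(\eta)^d$. Conditioned on $|e|\le t$, the point $y+V_ye$ is exactly uniform on $A$.*

**Proof** Let $\lambda=\eta/(1-\eta)\le2\eta$. Define a nonnegative real matrix indexed by $A\times A$:
$$K(z,y)=\sum_{1\le|e|\le t}\lambda^{|e|}\Pr[y+V_ye=z].$$
By the congestion condition, every row sum of $K$ is at most
$$(1+\lambda\Lambda)^d-1\le\exp(1/4)-1<1/2.$$
Write $\mathbf 1$ for the all-ones vector. The series
$$a=\sum_{i\ge0}K^{2i}(\mathbf 1-K\mathbf 1)$$
converges and has positive entries. Moreover,
$$(I+K)a=\sum_{i\ge0}K^{2i}(I-K^2)\mathbf 1=\mathbf 1.$$
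Set $Z=\sum_ya(y)$ and $\mu=a/Z$. For every $z\in A$, separating the case $e=0$ from the others gives
$$\Pr[y+V_ye=z\text{ and }|e|\le t]=(1-\eta)^d\big(\mu(z)+(K\mu)(z)\big)=\frac{(1-\eta)^d}Z.$$
This does not depend on $z$. For $z\notin A$ the probability is zero by containment. ■

Now suppose that both preimages of $g:\mathbb F_2^d\to\{0,1\}$ have $(t,\Lambda)$-covers. Let $\mu_0$ and $\mu_1$ be the distributions that Lemma 9 provides for them. The reduction chooses one uniform matrix $M\in GL_N$. It then calls **SIM** (Algorithm 1) once per example, always with the same $M$ and with $d$ fresh samples.

```
Input:  M in GL_N; d samples, forming the rows of [R | h],
        where R is a d-by-n matrix and h is a column of length d
Output: one labeled example on N variables
1: choose a uniform bit β
2: draw y from μ_β
3: draw V = V_y from the cover of g⁻¹(β)
4: X ← [ VR | y + Vh ]
5: x' ← the entries of X, followed by N − d(n+1) uniform bits
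6: return ⟨ Mx', β ⟩
```

**Algorithm 1: SIM**

**Theorem 10** *Suppose that $g^{-1}(0)$ and $g^{-1}(1)$ have $(t,\Lambda)$-covers and that $|\Pr_z[g(z)=1]-1/2|\le\xi$ for uniform $z$. Let $\eta\le1/(8\Lambda d)$ and $N\ge d(n+1)$, and put*
$$\delta=\xi+\Big(\frac{3d\eta}{t+1}\Big)^{t+1}.$$
*If a circuit of size $T$ distinguishes $m$ uniform examples of $F_{g,N}$ from randomly labeled examples with advantage $\alpha$, then a circuit of size $T+m\cdot\mathrm{poly}(N)$ solves the $\mathrm{LPN}(n,\eta)$ problem from $dm$ samples with advantage at least $\alpha-m\delta$.*

**Proof** Suppose first that $[R\mid h]$ is uniform. For every choice of $\beta$, $y$ and $V$, line 4 is a bijection, so $X$ is uniform. Hence **SIM** returns exactly a randomly labeled example.

Suppose next that $h=Rs+e$ with $e\sim\mathrm{Ber}(\eta)^d$. Fix $s$ and $M$, and put $\bar s=(s,1)$. Then
$$X\bar s=VRs+y+V(Rs+e)=y+Ve.$$
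Since $V$ is invertible, $VR$ is uniform and independent of $(\beta,y,V,e)$.

Condition on $|e|\le t$, an event independent of $\beta$. By Lemma 9, given $\beta$, the vector $X\bar s$ is uniform on $g^{-1}(\beta)$. So $(X\bar s,\beta)$ is within distance $\xi$ of $(z,g(z))$ for uniform $z$. The map that sends $X$ to its first $n$ columns together with $X\bar s$ is a bijection. It follows that $(X,\beta)$ is within distance $\xi$ of $(Y,g(Y\bar s))$ for a uniform matrix $Y$. Removing the conditioning adds at most
$$\Pr[|e|>t]\le\binom d{t+1}\eta^{t+1}\le\delta-\xi$$
to the distance.

The map $x'\mapsto X\bar s$ is linear and surjective; call its matrix $S_0$. We have shown that the output of **SIM** is within distance $\delta$ of a uniform example of $x\mapsto g(S_0M^{-1}x)$. Given $s$ and $M$, the calls are independent, so $m$ outputs are within distance $m\delta$ of $m$ such examples. For each $s$ and uniform $M$, the matrix $S_0M^{-1}$ is uniform among the matrices of rank $d$. The outputs are therefore within distance $m\delta$ of $m$ uniform examples of $F_{g,N}$.

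Running the given circuit on these outputs solves LPN with advantage at least $\alpha-m\delta$. The random choices of the reduction do not depend on the samples, so by averaging they can be fixed without loss of advantage. Each call of **SIM** is then a fixed affine map, which has a circuit of size $\mathrm{poly}(N)$. ■

## 4. Hardness of TOP Learning

It remains to cover the two halves of the cube.

**Lemma 11** *For every odd $k$, both preimages of $\mathrm{Maj}_k$ have $(t,\Lambda)$-covers with $t=\lfloor2^{-23}k\rfloor$ and $\Lambda=2^{17}$.*

**Proof** Translation by the all-ones vector exchanges the two preimages and carries covers to covers. So it suffices to treat $A=\{y:|y|>k/2\}$. We may assume $t\ge1$. Let $r=\lfloor k/4\rfloor\ge k/8$. Then $t\le2^{-17}r^2/k$, and we take $U$ from Lemma 7 with $d=k$.

Call $y\in A$ *high* if $|y|>2k/3$, and *low* otherwise. For high $y$, let $V_y=I$. A low $y$ has at least $k/3\ge r$ zeros. For such $y$, let $V_y=\Pi U$, where $\Pi$ is uniform among the permutation matrices that send the first $r$ coordinates to positions where $y$ is zero.

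Fix $e$ with $|e|=j$, where $1\le j\le t$, and write $Ue=(u,u')$. If $y$ is high, then $|y+e|>2k/3-t>k/2$. If $y$ is low, every one in $u$ raises the weight, and each one in $u'$ changes it by one. Hence
$$|y|+2j\le|y+V_ye|\le|y|+10j.\tag{1}$$
This proves containment.

For congestion, fix $z\in A$ and let $q=|z|$. The high points contribute at most $1$, since the only candidate is $y=z+e$. For the low points of a given weight $\ell$, consider
$$P_\ell(z)=\sum_{|y|=\ell}\Pr[y+V_ye=z].$$
The construction for low points commutes with permutations of the coordinates, so $P_\ell$ takes the same value at all points of weight $q$. Its sum over those points is at most $\binom k\ell$. Therefore
$$P_\ell(z)\le\binom k\ell\Big/\binom kq.$$
By (1), $P_\ell(z)=0$ unless $\ell\le q\le\ell+10j$. In that case $q\le2k/3+10t\le3k/4$. Every $i<q$ then satisfies
$$\binom ki\Big/\binom k{i+1}=\frac{i+1}{k-i}\le3,$$
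so $P_\ell(z)\le3^{q-\ell}$. The total congestion is at most
$$1+\sum_{i=0}^{10j}3^i\le2\cdot3^{10j}\le2^{17j}.$$
■

**Proof of Theorem 4** Take $c=2^{-50}$. Apply Theorem 10 with $d=k$, $\xi=0$ and the covers of Lemma 11. Its hypothesis on the noise is $\eta\le2^{-20}/k$, which holds. Since $t+1\ge2^{-23}k$ and $\eta\le2^{-50}$,
$$\frac{3k\eta}{t+1}\le2^{25}\eta\le\sqrt\eta.$$
Thus $\delta\le\eta^{(t+1)/2}\le\eta^{ck}$. ■

**Proof of Theorem 5** Let $\gamma$ and $\sigma$ be as in Assumption 3, and choose $0<\kappa<\min\{c\gamma/9,\sigma/2\}$. Put $n=\lfloor\sqrt N\rfloor$, $\eta=n^{-\gamma}$ and $T=N^{\kappa k}$. For large $N$ and $k\le N^\kappa$ we have $k(n+1)\le N$ and $\eta\le N^{-\gamma/3}\le c/k$. We also have $\eta^{ck}\le T^{-3}$.

Suppose there were a distinguisher of size $T$ and advantage $1/T$. Theorem 4 would give a circuit for LPN of size $T\cdot\mathrm{poly}(N)$ and advantage at least $1/T-1/T^2\ge1/(2T)$. Since $\log T=O(N^\kappa\log N)=o(n^\sigma)$, this contradicts Assumption 3.

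For the statement about learning, let $k$ be the largest odd integer not exceeding $W$. By Section 2, a learner with running time $T'$ gives a distinguisher of size $\mathrm{poly}(T',N)$ and advantage $1/2$. This size must exceed $N^{\kappa k}$, so $T'=N^{\Omega(W)}$ once $W$ exceeds a constant. The matching upper bound is the Gaussian elimination algorithm from the introduction. ■

The use of circuits here is only a convenience. The matrix $U$ can be found by random trials and checked exhaustively. By symmetry, the distribution $\mu$ of Lemma 9 is constant on each level of the cube. It is thus determined by a linear system in $(k+1)/2$ unknowns, whose coefficients can be computed by enumerating $e$. After $2^{O(k)}$ arithmetic operations of preprocessing, **SIM** runs in expected polynomial time without advice.

## 5. Constant-Depth Circuits over Parities

We next construct covers for sets defined by an OR. The idea is that any sparse nonzero error should make some new input of the OR true.

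**Lemma 12** *View a point of $\mathbb F_2^d$ as $w$ blocks of $b$ bits, together with $d-wb\ge0$ further bits. Let $B\subseteq\mathbb F_2^b$ have density $p>0$. Suppose that $A\subseteq\mathbb F_2^d$ contains every point that has a block in $B$. Then $A$ has a $(t,\Lambda)$-cover with*
$$t=\lfloor2^{-19}w^2/d\rfloor,\qquad\Lambda=(4d/p)^{10}.$$

**Proof** Let $r=\lceil w/2\rceil$ and take $U$ from Lemma 7. Since $d\ge w$, we have $t\le w/2$, and hence $w-t\ge r$.

If $y\in A$ has more than $t$ blocks in $B$, let $V_y=I$. An error of weight at most $t$ leaves one of these blocks intact, so containment holds for such $y$. Together, these points contribute at most $1$ to the congestion.

Any other $y\in A$ has at least $r$ blocks outside $B$. For each of the first $r$ of them, choose an independent uniform element of $B$ as its *replacement*. Let $v_i$ be the vector, supported on the $i$th of these blocks, whose addition to $y$ turns that block into its replacement. The vectors $v_1,\dots,v_r$ are nonzero and have disjoint supports, so they can be extended to a basis by $d-r$ unit vectors. Let $G$ have this basis as its columns, with the $v_i$ first, and put $V_y=GU$.

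Fix $e$ with $|e|=j$, where $1\le j\le t$. By Lemma 7, the point $y+V_ye$ arises from $y$ in two steps:

1. The blocks in a set $J$ are changed to their replacements. The set $J$ is determined by $y$ and $e$, and $3j\le|J|\le9j$.
2. A vector $\Delta$ of weight at most $j$ is added.

At least $2j$ of the replaced blocks are untouched by $\Delta$. They lie in $B$, which proves containment.

Now fix $z$. There are at most $w^{9j}$ possible sets $J$ and at most $(d+1)^j$ possible vectors $\Delta$. Fix one of each. To reach $z$ using them, $y$ must agree with $z+\Delta$ outside the blocks in $J$, which leaves at most $2^{b|J|}$ choices of $y$. For each choice, the replacements in $J$ must equal the corresponding blocks of $z+\Delta$. This has probability at most $(p2^b)^{-|J|}$. So the pair $(J,\Delta)$ contributes at most $p^{-9j}$, and the congestion is at most
$$1+(w/p)^{9j}(d+1)^j\le(4d/p)^{10j}.$$
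■

**Lemma 13** *If $A_1,\dots,A_w$ have $(t,\Lambda)$-covers, then so does $A_1\times\dots\times A_w$.*

**Proof** Use a block diagonal matrix with independent blocks drawn from the given covers. If $e=(e^1,\dots,e^w)$ has weight at most $t$, then so does each $e^i$, which gives containment. The congestion sum factors over the blocks and is at most $\prod_i\Lambda^{|e^i|}=\Lambda^{|e|}$. ■

An OR of CNFs on disjoint variables is true when some CNF is true. It is false when every CNF has some false clause. Lemmas 12 and 13 therefore cover both of its preimages. We only have to choose the fan-ins and balance the output.

**Lemma 14** *For every large power of two $L$ there is an explicit OR-AND-OR formula $g$, of size $L^{O(1)}$ on $L^{O(1)}$ variables, such that $|\Pr[g=1]-1/2|\le2^{-L}$ and both preimages of $g$ have $(\Omega(L),L^{O(1)})$-covers.*

**Proof** Write $L=2^\ell$. Let $C$ be the AND of $v=2\ell L$ clauses, each the OR of $\ell$ variables of its own. Thus $C$ has $b=\ell v$ variables. It accepts with probability
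$$p=(1-1/L)^{2\ell L}\in[L^{-4},L^{-5/2}].$$
Let $w$ be the largest integer with $(1-p)^w\ge1/2$, so that $w=\Theta(1/p)$. As the integer $\theta$ runs from $0$ to $2^L$, the quantity
$$(1-p)^w\,(1-p\,\theta\,2^{-L})\tag{2}$$
falls from at least $1/2$ to below $1/2$, in steps of at most $2^{-L}$. Take the first $\theta$ for which it is below $1/2$.

Let $y^0,\dots,y^w$ be disjoint blocks of $b$ variables, and let $y^*$ be $L$ further variables, read as an integer. Define
$$g=\big(C(y^0)\wedge[y^*\le\theta-1]\big)\vee C(y^1)\vee\dots\vee C(y^w).$$
The comparison is a CNF with at most $L$ clauses. For each zero bit of $\theta-1$, one clause says that $y^*$ is zero there or differs from $\theta-1$ in a more significant position. Hence $g$ is an OR-AND-OR formula of size $L^{O(1)}$ on $d\le3wb$ variables. The probability that $g=0$ is given by (2), so it is within $2^{-L}$ of $1/2$.

Apply Lemma 12 to $g^{-1}(1)$, with blocks $y^1,\dots,y^w$ and $B=C^{-1}(1)$. This gives $\Lambda=L^{O(1)}$ and
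$$t=\Omega(w/b)=\Omega(L^{3/2}/\ell^2)=\Omega(L).$$

The set $g^{-1}(0)$ is the product of the zero sets of the $w+1$ CNFs. Each of these zero sets lives on at most $2b$ variables and contains every point at which one of the $v$ clauses of $C$ is false. Apply Lemma 12 with those clauses as blocks and with $B=\{0^\ell\}$, which has density $1/L$. This gives $\Lambda=L^{O(1)}$ and $t=\Omega(v^2/b)=\Omega(L)$. Lemma 13 completes the proof. ■

**Proof of Theorem 6** Put $n=\lfloor\sqrt N\rfloor$ and $\eta=n^{-\gamma}$. Let $g_N$ be the formula of Lemma 14, with $L$ the largest power of two not exceeding $N^{\kappa_0}$. If the constant $\kappa_0>0$ is small enough, then $d(n+1)\le N$ and $\eta\le1/(8\Lambda d)$ for large $N$. Theorem 10 then applies with
$$\delta\le2^{-L}+(3/8)^{t+1}=2^{-\Omega(L)}.$$
Choose $0<\kappa<\min\{\kappa_0,\sigma/2\}$ and let $T=2^{N^\kappa}$, so that $\delta\le T^{-3}$ for large $N$. A distinguisher of size $T$ and advantage $1/T$ would give a circuit for LPN of size $T\cdot\mathrm{poly}(N)$ and advantage at least $1/(2T)$. This contradicts Assumption 3. ■

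The algebraic attack of Bogdanov and Rosen (2017) shows that the depth cannot be reduced. We recall the argument. Let $f$ be an OR of $s$ ANDs of possibly negated parities. If $\Pr[f=1]<1/4$, the bias of the labels distinguishes them from random. Otherwise some AND is the indicator of an affine subspace of codimension at most $\log_2(4s)$. It is a nonzero polynomial of at most that degree, and it vanishes on all negative examples. With random labels, each example rules out any fixed such polynomial with probability at least $1/(8s)$. So with high probability none survives $N^{O(\log s)}$ examples, and Gaussian elimination tells the two cases apart. The argument for an AND of ORs is symmetric.

## 6. Negative Results in Weaker Random Walk Models

Theorem 5 shows that independent examples cannot replace the walk. We now show that two intermediate oracles cannot replace it either.

The *product $\rho$-noise sensitivity oracle* draws $x$ from a product distribution and forms $x'$ by resampling each coordinate independently with probability $1-\rho$. It returns both points, both labels, and the set of resampled coordinates. Jackson and Wimmer (2014) learn DNF and juntas from this oracle.

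The *walk with label spacing $\tau$* shows the whole trajectory of the uniform random walk, but it reveals labels only at times divisible by $\tau$. The walk starts at a uniform point, and each step resamples one uniformly chosen coordinate.

**Theorem 15** *Under Assumption 3 there is a constant $\kappa>0$ such that the following hold.*

1. *Fix $\rho\in(0,1)$ and $a\in(0,1/2]$. For large $N$ and any product distribution with marginals in $[a,1-a]$, learning TOP of weight $N$ to error $0.49$ from the product $\rho$-noise sensitivity oracle takes time at least $2^{N^\kappa}$.*
2. *For large $\tau\le N$, learning TOP of weight $\tau$ to error $0.49$ from the walk with label spacing $\tau$ takes time at least $2^{\tau^\kappa}/N$.*

**Proof** Let $N_0=\lfloor\sqrt N\rfloor$ in the first case and $N_0=\lfloor\sqrt\tau\rfloor$ in the second. Theorem 5 gives a random majority $f_0$ of at most $N_0$ parities on $N_0$ variables whose examples fool circuits of size $2^{N_0^{\Omega(1)}}$. Divide the $N$ coordinates as evenly as possible into $N_0$ groups, and let $\varphi(x)$ list the parities of the groups. Then $f=f_0\circ\varphi$ is a TOP of weight at most $N_0$. We simulate each oracle for $f$ from uniform examples of $f_0$.

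In the first case, the means of $(-1)^{x_i}$, $(-1)^{x_i'}$ and $(-1)^{x_i+x'_i}$ all have magnitude at most $1-2a(1-\rho)$. Different coordinates are independent, and each group has at least $N_0$ of them. Hence $(\varphi(x),\varphi(x'))$ is within distance $2^{-\Omega(N_0)}$ of uniform. Given two examples of $f_0$ with inputs $z$ and $z'$, we sample the oracle's randomness conditioned on $\varphi(x)=z$ and $\varphi(x')=z'$, and we copy the two labels. The sampling is done separately in each group by rejection, with at most $N$ trials. The simulation error is $2^{-\Omega(N_0)}$ per call.

In the second case, resampling a coordinate is the same as adding a uniform bit to it. We start at a uniform preimage under $\varphi$ of the first example. For each stretch of $\tau$ steps, we first draw the coordinates to be updated. The probability that they miss some group is at most
$$N_0\exp\big(-\tau/(2N_0)\big)=2^{-\Omega(N_0)}.$$
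If they meet every group, then in the true walk the value of $\varphi$ at the end of the stretch is uniform and independent of the past. We draw the added bits uniformly, subject to this value being the input of the next example of $f_0$, and we copy its label. This simulates the stretch exactly.

In both cases, test examples for $f$ are obtained in the same way, by sampling $x$ conditioned on $\varphi(x)$. A learner with running time $T$ therefore gives a distinguisher for $f_0$ of size $\mathrm{poly}(T,N)$ and advantage at least $1/2-O(T)\,2^{-\Omega(N_0)}$. It follows that $TN\ge2^{N_0^{\Omega(1)}}$, which gives both bounds for small enough $\kappa$. ■

The second bound has the right form. The algorithm of Jackson and Wimmer uses the walk only to obtain independent examples and pairs of examples separated by a prescribed short sequence of updates. With label spacing $\tau$, it can wait for a labeled point that is followed by the prescribed updates, and then by updates that change nothing until the next label. There are fewer than $\tau$ of the latter, and each changes nothing with probability $1/2$. The running time becomes $2^{O(\tau)}N^{O(\log(W/\epsilon))}$. For polynomial weight and constant error, the cost of spacing the labels is thus $2^{\tau^{\Theta(1)}}$, up to factors quasi-polynomial in $N$.

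## 7. Further Work

Our reduction for the majority of $k$ parities needs noise rate $O(1/k)$, and we have not obtained a subexponential lower bound from LPN with constant noise. The restriction enters through Lemma 9, which treats every nonzero error as a small perturbation. A reduction that tolerated noise close to $1/2$, combined with the work of Feldman et al. (2009), would make weak learning of polynomial-weight TOP equivalent to LPN.

It would also be interesting to know which functions $g$ admit good covers. If a set has a cover of radius $t$, then no nonzero polynomial of degree at most $t$ vanishes on it, because the set contains an affine copy of a Hamming ball of radius $t$. For majority this algebraic obstruction is the only one, up to a constant factor. For which other natural functions is that so?
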